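# How Many Identifiable Loadings Can Be Recovered? Minimax Limits for the Multi-view *t* Co-expression Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting expression data into gene and sample loadings is a common route to gene modules. The MVTLASSO model of Pandeva et al. treats each dataset as an invertible mixture of $k$ signal and $r$ noise loadings, each multivariate $t$ with $\nu>2$ degrees of freedom. Its mixing matrix is identifiable. We determine how far this guarantee can be turned into recovery from the single matrix that a study provides. We assume centered loadings, dispersion spectra bounded above and below, and $p\ge k+r$ genes.

If the mixing matrix has condition number at most $\kappa=O(1)$, a method with orthogonal outputs recovers, in the worst case, an expected $O(\min\{k,\sqrt p,\sqrt k/(\kappa-1)\})$ loadings. PCA attains this order when $r=O(k)$. Without a condition number bound, the best squared cosine between $k$ guesses and the true gene loadings has worst-case expectation $O(k^{2/\nu-1}\log k)$, which tends to zero. This rate is attained when $r=0$. Finally, with $r=0$ and infinitely many genes, a random rotation is minimax among whitening rules for every bounded score if and only if $\nu\ge k-1$.

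## 1 Introduction

Large transcriptome compendia have made it possible to search for regulatory structure by matrix decomposition. In *Escherichia coli* and *Bacillus subtilis*, individual components found by independent component analysis (ICA) are read as gene modules, and their coefficients as module activities [1, 2]. This reading requires the components to be recoverable one by one.

Pandeva, Jonker, Hamoen, Mooij and Forré [3] combine such a decomposition with network inference. In their model, MVTLASSO, each study, or *view*, has the form $\mathbf X=\mathbf SA+\mathbf ZB$. The columns of $\mathbf S$ are multivariate $t$ gene loadings with a shared dispersion matrix $\Sigma$, and the columns of $\mathbf Z$ are noise. Their main theoretical result, Proposition 2.1, says that the law of $\mathbf X$ determines $A$, $B$ and $\Sigma$ up to scaling and permutation. Their algorithm then estimates the loadings of each view.

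A view, however, is a single draw from that law. A multivariate $t$ vector is a Gaussian vector times one random scale, so additional genes bring no new draws of the scale. This feature is well known in regression [4], but it does not settle whether loadings can be recovered. Different loadings receive different scales, and the largest ones stand out.

This paper determines the order of what can be recovered, for centered loadings with well-conditioned dispersion and at least as many genes as samples. For any fixed bound $\kappa>1$ on the condition number of the mixing matrix, a method with orthogonal outputs recovers in the worst case only $O(\sqrt k)$ of the $k$ loadings, however many genes and views it has. Returning $k$ non-orthogonal vectors gains at most a factor $O(\log^3k)$. If all invertible mixing matrices are allowed, as in [3], then for large $k$ not even one gene loading can be reliably found (Section 2.1). Simple estimators match these bounds, the first when noise loadings are at most proportionally many and the second when there are none (Section 3). Section 4 treats the Gaussian mixing matrices simulated in [3] and finds exactly when a random rotation cannot be beaten.

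## 2 Loading Recovery from non-i.i.d. Samples

In this section, we fix the model and the meaning of recovery. We use Definition 2.1 of [3] with zero location, as in the simulations there, and drop the view index.

**Definition 2.1.** Let $n=k+r\le p$, $\nu>2$ and $K\ge1$. The data are
$$\mathbf X=\mathbf SA+\mathbf ZB\in\mathbb R^{p\times n},$$
where:

1. $M=(A^\top\mid B^\top)^\top\in\mathbb R^{n\times n}$ is invertible, and the rows of $A$ are $a_1,\dots,a_k$;
2. the columns $s_1,\dots,s_k$ of $\mathbf S$ follow $t_p(\nu,0,\Sigma)$;
3. the $r$ columns of $\mathbf Z$ follow $t_p(\nu,0,\sigma^2I)$;
4. these $n$ columns are independent, and $\sigma^2$ and the eigenvalues of $\Sigma$ lie in $[1/K,K]$.

Our results hold for every such $\Sigma$, including those with a sparse inverse that are not multiples of $I$, as required in [3]. We use the representation
$$s_i=\xi_ig_i,\qquad g_i\sim\mathcal N(0,\Sigma),\qquad \xi_i=\tau_i^{-1/2},\qquad \tau_i\sim\mathrm{Gamma}(\nu/2,\nu/2),$$
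with all $g_i$ and $\tau_i$ independent. We write $G=(g_1,\dots,g_k)$ and $\Xi=\operatorname{diag}(\xi_1,\dots,\xi_k)$.

**Definition 2.2.** A *procedure* maps $\mathbf X$ and an independent random seed to vectors $u_1,\dots,u_L\in\mathbb R^p$ and $v_1,\dots,v_L\in\mathbb R^n$ of length at most one. It has *redundancy* $\beta\ge1$ if the operator norms of $\sum_ju_ju_j^\top$ and $\sum_jv_jv_j^\top$ are always at most $\beta$.

Put $\operatorname{ov}(u,s)=\langle u,s\rangle^2/|s|^2$, which is the squared cosine when $|u|=1$. Fix $\rho\in(0,1)$.

1. Loading $i$ is *recovered* if $\operatorname{ov}(u_j,s_i)\ge\rho$ or $\operatorname{ov}(v_j,a_i)\ge\rho$ for some $j$. The number of recovered loadings is $\mathcal R$.
2. It is *jointly recovered* if both inequalities hold for the same $j$. The number of such loadings is $\mathcal R^*\le\mathcal R$.
3. The *best overlap* is $\mathcal Q=\max_{i,j}\operatorname{ov}(u_j,s_i)$.

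Orthonormal lists have redundancy $1$, and every list has redundancy $L$. The criteria ignore the order, sign and scale of the loadings. Unless stated otherwise, constants $c,C>0$ depend only on $\nu,K,\rho$ and may change between lines.

A procedure may know $\nu,k,\sigma$ and $\Sigma$. Other views are independent and have their own mixing matrices, so they can be included in the seed. The lower bounds below therefore hold with any number of additional views.

### 2.1 Lower Bounds

We begin with well-conditioned mixing. For $\kappa\ge1$, with the convention $1/0=\infty$, define
$$m(k,p,\kappa)=\min\Big\{k,\ \sqrt p,\ \frac{\sqrt k}{\kappa-1}\Big\}.$$

**Theorem 2.1.** Let $1\le\kappa\le K$. Under Definition 2.1, every procedure with redundancy $\beta$ satisfies
$$\inf_{\operatorname{cond}(M)\le\kappa}\mathbb E\,\mathcal R\le C\,m(k,p,\kappa)\log^3(e\beta).$$

The idea is as follows. The $i$-th largest scale differs from its neighbors by a relative amount of about $1/i$. The length of $g_i$ fluctuates by a relative amount $1/\sqrt p$, and that of $a_i$ can be made to fluctuate by $(\kappa-1)/\sqrt k$. Scales closer than this behave as if they were equal. Loadings with equal scales can be rotated into one another without changing $\mathbf X$. Theorem B.1 makes this precise, and Theorem 2.1 follows from it.

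The model of [3] places no bound on the condition number. In that class, the remaining $\sqrt k$ gene loadings are lost too.

**Theorem 2.2.** Under Definition 2.1, every procedure with $1\le L\le k$ outputs satisfies
$$\inf_{M}\mathbb E\,\mathcal Q\le C\,k^{2/\nu-1}\log(2L).$$

Since $\nu>2$, the right side tends to zero as $k\to\infty$, uniformly in $p$.

## 3 Parameter Estimation

We now give estimators that match the two lower bounds. The proofs are in Appendix C.

### 3.1 Principal Components

By PCA we mean the procedure that returns the $n$ pairs of left and right singular vectors of $\mathbf X$. It has redundancy $1$ and uses no model parameters.

**Theorem 3.1.** Assume Definition 2.1, $r\le Kk$ and $1\le\kappa\le K$. For every $M$ with $\operatorname{cond}(M)\le\kappa$, PCA satisfies
$$\mathbb E\,\mathcal R^*\ge c\,m(k,p,\kappa).$$

Under these assumptions, the minimax number of recovered loadings among orthogonal procedures has order $m(k,p,\kappa)$. The order is the same whether we ask for squared cosine $0.01$ on one side or $0.99$ on both. A positive fraction can be recovered exactly when $p\gtrsim k^2$ and $\kappa-1\lesssim k^{-1/2}$.

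### 3.2 Random Combinations of a Few Samples

**Theorem 3.2.** Assume Definition 2.1 with $r=0$, and let $1\le L\le k$. Return $L$ independent uniform unit vectors from the span of the first $\lceil k^{1-2/\nu}\rceil$ columns of $\mathbf X$. For every invertible $M$,
$$\mathbb E\,\mathcal Q\ge c\,k^{2/\nu-1}\log(2L).$$

A uniformly random orthonormal basis of the full column space achieves only $O(k^{-1}\log k)$. For $L=k$, discarding most samples therefore gains a factor of order $k^{2/\nu}$, and Theorem 2.2 shows that no method gains more.

## 4 Results for Two Designs

### 4.1 Simulated Mixing Matrices

The simulations in [3] draw $M$ with independent standard normal entries. The square-root law also holds on average under this distribution.

**Proposition 4.1.** Assume Definition 2.1, with $M$ drawn in this way independently of $(\mathbf S,\mathbf Z)$. Every procedure with redundancy $\beta$ has $\mathbb E\mathcal R\le C\sqrt n\log^3(e\beta)$. If $r\le Kk$, then PCA has $\mathbb E\mathcal R^*\ge c\sqrt n$.

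### 4.2 Few Loadings and Many Genes

Fix $k\ge2$ and $r=0$. Given $\Xi$, the law of $\mathbf X$ depends on $(\Xi,A)$ only through $\Phi=A^\top\Xi^2A$. Moreover, $\mathbf X^\top\mathbf X/\operatorname{tr}\Sigma\to\Phi$ in probability as $p\to\infty$. We therefore model infinitely many genes by letting the analyst observe $\Phi$.

A *whitening rule* chooses, from $\Phi$ and a seed, a matrix $W$ with $W^\top\Phi W=I$. The orthogonal matrix $O=\Xi AW$ contains the limiting cosines between the true loadings and the columns of $\mathbf XW$. The *random rule* takes $W=\Phi^{-1/2}U$ with $U$ Haar distributed on $\mathrm O(k)$. It makes $O$ Haar distributed for every $A$.

**Theorem 4.1.** If $\nu\ge k-1$, then for every whitening rule and every bounded measurable score $\varphi$,
$$\inf_A\mathbb E\,\varphi(O)\le\mathbb E\,\varphi(U).$$
If $\nu<k-1$, the Gram–Schmidt rule violates this inequality for the score $\varphi(O)=\mathbf 1\{\max_{i,j}O_{ij}^2\ge1-\varepsilon^2\}$, for all sufficiently small $\varepsilon>0$.

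For $k\in\{2,3\}$, the first case covers every $\nu$ allowed in [3]. Its proof also rules out consistency for every fixed $k\ge2$.

**Corollary 4.1.** Fix $k\ge2$, $r\ge0$ and $\kappa>1$ in Definition 2.1, and let $p\to\infty$. No estimator of $A$ is consistent at every $M$ with $\operatorname{cond}(M)\le\kappa$, even up to permutation and separate rescaling of the rows.

## 5 Discussion

The identifiability of the loadings in [3] cannot be strengthened to consistent estimation. Under the assumptions of Theorem 3.1 with fixed $\kappa>1$, the attainable guarantee is recovery of order $\sqrt k$ loadings, and PCA already provides it. The $k$ loadings returned by any other method, including MVTLASSO, improve on this by at most $O(\log^3k)$ in the worst case.

These results concern individual loadings and do not preclude estimating the network $\Sigma^{-1}$. Indeed, the rotations behind Theorem 2.1 preserve $\sum_i\tau_is_is_i^\top$, the weighted scatter matrix on which the graphical lasso step is based.

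Two questions remain open. The proof of Theorem 2.2 gives no control of the condition number, so we do not know how the count falls from $\sqrt k$ to zero as $\kappa$ grows with $k$. We also do not know whether the factor $\log^3(e\beta)$ is optimal.

## A Related Work

*Identifiability results* for ICA [3, 5, 6] concern the law of the observations. *Estimation results* usually assume repeated draws. Auddy and Yuan [7] show that, for whitened data under moment and kurtosis conditions, order $k$ independent observations suffice to estimate all $k$ directions to fixed accuracy. Anderson et al. [8] give Cramér–Rao bounds for vector sources, including elliptical ones. Xiao et al. [9] exhibit an overcomplete model that is identifiable but hard to estimate.

The closest lower bound that we know is due to Bi et al. [10]. They add up the costs of pairwise rotations in a Gaussian model with orthogonal mixing. Our term $\sqrt p$ reflects the same obstruction from small variance gaps, which disappears as observations accumulate. The term $\sqrt k/(\kappa-1)$ and Theorems 2.2 and 4.1 persist for arbitrarily large $p$, and we know of no earlier versions of them. Hoff [11] proves limitations for a single data matrix, but for invariant tests of row covariance.

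*Random matrix theory* supplies the picture behind Theorem 2.1. Eigenvectors in the Rosenzweig–Porter model spread over sites with nearby energies [12], and Fleig [13] studies spectral outliers generated by power-law latent features. Our bound applies to all procedures, spectral or not.

Several proof ideas are classical. Lemma C.1 is a form of spectral averaging over a rank-one perturbation [14]. Theorem 2.2 uses the almost invariant priors of the Hunt–Stein theorem [15]. The advantage of triangular rules over fully equivariant ones goes back to covariance estimation [16]. Theorem 4.1 uses the independence of the diagonal and the correlation matrix of a Wishart matrix with identity scale.

## B Lower Bounds

### B.1 Standard Facts

**(F1)** For $q\ge b$, the singular values of a $q\times b$ standard Gaussian matrix are within $\sqrt b+t$ of $\sqrt q$, except with probability $2e^{-t^2/2}$ [17, Corollary 5.35]. By this and the chi-square Chernoff bound, each of the events $\|G\|^2\le9Kp$ and $|g_i|^2\ge p/(4K)$ fails with probability at most $2e^{-cp}$.

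**(F2)** If $\omega$ is uniform on the unit sphere of $\mathbb R^b$ and $|x|=1$, then $\mathbb P(\langle x,\omega\rangle^2\ge t)\le2e^{-bt/2}$.

**(F3)** The density of $\xi_i$ is proportional to $t^{-\nu-1}e^{-\nu/(2t^2)}$. Hence $\mathbb P(\xi_i>t)\asymp t^{-\nu}$ for $t\ge1$, and $\mathbb E\xi_i^2<\infty$.

**(F4)** Increasing the covariance of a centered Gaussian vector in the semidefinite order cannot increase the probability of a symmetric convex set [18].

**(F5)** The group of upper triangular matrices with positive diagonal is solvable, hence amenable. By Reiter's property, it carries probability measures $\pi_1,\pi_2,\dots$ with $\|R\pi_t-\pi_t\|_{\rm TV}\to0$ for every group element $R$. Here $R\pi_t$ is the left translate [19, Appendix G].

### B.2 Well-Conditioned Mixing

We first study the observation $Y=G\Xi H^\top$, where $H=(h_1,\dots,h_k)$ is independent of $(G,\Xi)$. We allow two cases:

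1. $H$ is $q\times k$ standard Gaussian with $q\ge k$. We put $N=\min(p,q)$.
2. $H$ is Haar distributed on $\mathrm O(k)$. We put $N=p$.

In both cases $N\ge k$. Fix a procedure based on $Y$ with redundancy $\beta$, and define recovery with $(g_i,h_i)$ in place of $(s_i,a_i)$.

**Lemma B.1.** Modify the model so that the scales in a fixed set $J$ of size $b$ all equal one constant. The other scales may have any law independent of $(G,H)$. Then the expected number of recovered indices in $J$ is at most $C\beta e^{-cb}$.

*Proof.* Assume $b\ge1$. Multiplying $G_J$ and $H_J$ on the right by the same independent Haar matrix preserves the law of $(G,H)$ and the value of $Y$. For $i\in J$, we may therefore replace the target $g_i$ by $G_J\omega$, where $\omega$ is uniform on the sphere and independent of $G_J$ and the output.

By (F1), except with probability $4e^{-cp}$, we have $\|G_J\|^2\le9Kp$ and $|G_J\omega|^2\ge p/(4K)$. Recovery by $u_j$ then requires
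$$\langle G_J^\top u_j,\omega\rangle^2\ge\rho p/(4K).\tag{1}$$
Condition on the output and on a value of $G_J$ with $\|G_J\|^2\le9Kp$. Since
$$\sum_j|G_J^\top u_j|^2\le\beta\|G_J\|_F^2\le9K\beta bp,$$
only $C\beta b$ indices $j$ can satisfy (1) for any $\omega$. By (F2), each does so with probability at most $2\exp(-b\rho/(72K^2))$.

The same argument applies to $h_i$. In the Haar case it uses $\|H_J\|=|H_J\omega|=1$. As $b\le N$, summing over $i\in J$ gives $C\beta b^2e^{-cb}$. Decreasing $c$ absorbs the factor $b^2$. ∎

**Lemma B.2.** In the unmodified model, let $I$ be an interval of length $w\le1/(4\sqrt N)$. Put $J=\{i:\log\tau_i\in I\}$ and $\bar b=\mathbb E|J|$. The expected number of recovered indices in $J$ is at most
$$C\beta e^{-c\bar b}+C(1+\bar b)^{3/2}Nw^2.$$

*Proof.* Condition on $J$ and let $b=|J|$. For $i\in J$, write $\xi_i^2=\bar v(1+\delta_i)$, where $\bar v$ is the conditional mean. The $\delta_i$ are independent and centered, with $|\delta_i|\le e^w-1\le2w$.

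Absorb $\xi_i$ into $g_i$ if $N=p$, and into $h_i$ otherwise. Both $Y$ and the recovery events are determined by the resulting pairs of vectors and the seed. After a fixed linear change of coordinates, the vector carrying $\xi_i$ has the mixture law $P=\mathbb E_\delta\,\mathcal N(0,(1+\delta)I_N)$.

Let $\delta'$ be an independent copy of $\delta$. A Gaussian integral gives
$$1+\chi^2\big(P\,\|\,\mathcal N(0,I_N)\big)=\mathbb E(1-\delta\delta')^{-N/2}\le1+CN^2w^4.$$
The inequality follows from Taylor's formula, because $|\delta\delta'|\le4w^2\le1/(4N)$ and $\mathbb E\delta\delta'=0$.

The Kullback–Leibler divergence is additive and bounded by $\chi^2$. By Pinsker's inequality, setting every scale in $J$ to $\sqrt{\bar v}$ changes the joint law of the pairs by at most $C\sqrt b\,Nw^2$ in total variation. The count is at most $b$, so Lemma B.1 bounds its conditional mean by $C\beta e^{-cb}+Cb^{3/2}Nw^2$.

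Finally, $b$ is binomial. Thus $\mathbb Ee^{-cb}\le\exp(-(1-e^{-c})\bar b)$ and $\mathbb Eb^{3/2}\le(\bar b+\bar b^2)^{3/4}$. ∎

**Theorem B.1.** The expected number of indices recovered from $Y$ is at most $C\sqrt N\log^3(e\beta)$.

*Proof.* The density of $\log\tau_i$ is $f(y)\propto\exp(\nu(y-e^y)/2)$. It is bounded and unimodal, and $|(\log f)'|\ge c$ outside $[-1,1]$. Consequently, each set
$$E_l=\{y:8^l\le kf(y)/\sqrt N<8^{l+1}\},\qquad l\in\mathbb Z,$$
is a union of at most two intervals, of total length at most $C$. On average it contains at most $C8^l\sqrt N$ of the values $\log\tau_i$.

Let $l_0\ge1$ be the least integer with $2^{l_0}\ge C_0\log(e\beta)$, where $C_0$ is a large constant. The levels $l<l_0$ together contain on average at most $C\sqrt N\log^3(e\beta)$ indices.

For $l\ge l_0$, cut $E_l$ into intervals of length $w_l=4^{-l}/\sqrt N$, leaving at most two shorter remainders. There are at most $C4^l\sqrt N$ full intervals, and each has $2^l\le\bar b\le2^{l+3}$. By Lemma B.2 they contribute at most
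$$C\sqrt N\big(\beta\,4^le^{-c2^l}+2^{-l/2}\big).$$
For $C_0$ large enough, the sum over $l\ge l_0$ is at most $C\sqrt N$.

The remainders at level $l$ contain on average at most $2^{l+4}$ indices. The set $E_l$ is empty unless $8^l\le Ck/\sqrt N\le C\sqrt N$. All remainders together therefore contribute at most $CN^{1/6}$. ∎

**Proof of Theorem 2.1.** The bound $\mathcal R\le k$ is trivial. For $\kappa=1$, take $H$ Haar distributed and $M=\operatorname{diag}(H^\top,I_r)$. Then $\mathbf X=(Y,\mathbf Z)$, and Theorem B.1 applies with $\mathbf Z$ included in the seed.

For $\kappa>1$, take $H$ Gaussian with $q=\lceil16k(\kappa+1)^2/(\kappa-1)^2\rceil$. Almost surely, the row space of $Y$ equals the column space of $H$. Let $V\in\mathbb R^{q\times k}$ be an orthonormal basis chosen as a measurable function of this subspace, and set
$$M=\operatorname{diag}(H^\top V,\sqrt q\,I_r).$$
This matrix depends only on $H$, so it is independent of $(\mathbf S,\mathbf Z)$. The data $\mathbf X=(YV,\sqrt q\,\mathbf Z)$ can be computed from $Y$ and the seed.

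Replace each output $v_j$ by $V(v_j)_{1:k}$. This increases neither lengths nor redundancy, and it turns overlaps with $a_i$ into equal overlaps with $h_i$. Theorem B.1 gives
$$\mathbb E\mathcal R\le C\sqrt{\min(p,q)}\log^3(e\beta).$$
The matrices $H^\top V$ and $H$ have the same singular values. By (F1) with $t=3\sqrt k$, we have $\operatorname{cond}(M)\le\kappa$ with probability at least $1/2$. Conditioning on this event at most doubles the bound, and $\sqrt q\le C\sqrt k/(\kappa-1)$. ∎

### B.3 Arbitrary Mixing

Let $\Gamma$ be a $k\times k$ standard Gaussian matrix independent of the loadings. Write $\Xi\Gamma=OR$, with $O$ orthogonal and $R$ upper triangular with positive diagonal. Let $o_i=O^\top e_i$. Choose $K_0=K_0(\nu)$ such that $\mathbb P(K_0^{-1}\le\xi_i\le K_0)\ge15/16$.

**Lemma B.3.** Fix $\Xi$ with at least $7k/8$ diagonal entries in $[K_0^{-1},K_0]$. For every $i$, every fixed $x$ with $|x|\le1$ and every $t>0$,
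$$\mathbb P\Big(\langle x,o_i\rangle^2>\frac tk(\xi_i^2+\xi_i^{-2})\Big)\le Ce^{-ct}+Ce^{-ck}.$$

*Proof.* We may assume that $k$ is large. Put $k_1=\lceil k/2\rceil$. Take the first $k_1$ columns of $\Xi\Gamma$, delete row $i$, and let $R'$ be the triangular factor of the result. At least $7k/8-1$ of the remaining rows have scale at least $K_0^{-1}$. By (F1), $\|R'^{-1}\|\le C/\sqrt k$ except with probability $2e^{-ck}$. Condition on remaining rows for which this holds.

Right multiplication by $R'^{-1}$ does not change the Gram–Schmidt vectors. It turns the first $k_1$ columns into $w_j+z_je_i$, where the $w_j$ are orthonormal and orthogonal to $e_i$. The vector $z$ is centered Gaussian with covariance at most $C\xi_i^2I/k$.

Put $\Lambda_j=1+\sum_{l\le j}z_l^2$, and let $\Pi$ project onto the first $j-1$ columns. Then $1-\Pi_{ii}=1/\Lambda_{j-1}$. The $j$-th residual is $w_j+z_j(I-\Pi)e_i$. Its $i$-th entry is $z_j/\Lambda_{j-1}$ and its squared length is $\Lambda_j/\Lambda_{j-1}$. Hence
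$$O_{ij}=\frac{z_j}{\sqrt{\Lambda_{j-1}\Lambda_j}}.$$
The factors $(\Lambda_{j-1}\Lambda_j)^{-1/2}$ lie in $[0,1]$ and are nonincreasing. Summation by parts gives
$$\Big|\sum_{j\le k_1}x_jO_{ij}\Big|\le\max_{l\le k_1}\Big|\sum_{j\le l}x_jz_j\Big|.$$
The right side is a seminorm of $z$. By (F4), its tail is bounded by the tail for independent $z_j$ of variance $C\xi_i^2/k$. Doob's maximal inequality then shows that it exceeds $\frac12\xi_i\sqrt{t/k}$ with probability at most $2e^{-ct}$.

For the other columns, let $O_0$ be the orthogonal factor of $\Gamma$, which is Haar distributed. We have $\Xi O_0=OR_1$ with $R_1$ upper triangular with positive diagonal, and so $\Xi^{-1}O_0=OR_1^{-\top}$. Reversing the order of the columns preserves the law of $O_0$ and makes the last factor upper triangular. Thus $O$ with reversed columns has the law of the orthogonal factor of $\Xi^{-1}\Gamma$. The preceding argument bounds $\sum_{j>k_1}x_jO_{ij}$ with $\xi_i^{-1}$ in place of $\xi_i$. Adding the two bounds proves the claim. ∎

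**Proof of Theorem 2.2.** Draw $\Psi\sim\pi_t$ from (F5) independently, and set $M=\operatorname{diag}(\Gamma\Psi,I_r)$. Then $\mathbf X=(GOR\Psi,\mathbf Z)$. Condition on $(G,\Xi,\Gamma)$ and apply (F5). By dominated convergence, replacing $R\Psi$ by $\Psi$ changes $\mathbb E\mathcal Q$ by $o(1)$ as $t\to\infty$. It therefore suffices to bound $\mathbb E\mathcal Q$ for procedures that see only $Y=GO$ and a seed.

The law of $G$ is invariant under right rotations, so $Y$ is independent of $(\Xi,\Gamma)$. Also $g_i=Yo_i$. By (F1), except with probability $Ce^{-ck}$,
$$\mathcal Q\le36K^2\max_{i,j}\langle x_j,o_i\rangle^2,\qquad x_j=Y^\top u_j/\|Y\|.$$
The $x_j$ have length at most one and are independent of $(\Xi,\Gamma)$, so we may treat them as fixed.

By Hoeffding's inequality, the hypothesis of Lemma B.3 fails with probability at most $e^{-ck}$. Put $\zeta=\xi_1^2+\xi_1^{-2}$, which satisfies $\mathbb P(\zeta>y)\le Cy^{-\nu/2}$. Let $\vartheta$ be independent of $\zeta$, with $\mathbb P(\vartheta>y)=\min(1,CLe^{-cy})$. Then $\mathbb E\vartheta^{\nu/2}\le C\log^{\nu/2}(2L)$. Take a union bound over $j$ given $\Xi$, and then over $i$. Since $L\le k$, we obtain
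$$\mathbb P\Big(k\max_{i,j}\langle x_j,o_i\rangle^2>y\Big)\le k\,\mathbb P(\zeta\vartheta>y)+Ce^{-ck}\le Ck\Big(\frac{\log(2L)}y\Big)^{\nu/2}+Ce^{-ck}.$$
Integrate the minimum of this bound and $1$ over $0\le y\le k$. As $\nu/2>1$, the integral is at most $Ck^{2/\nu}\log(2L)$. Dividing by $k$ finishes the proof. ∎

## C Parameter Estimation

The first lemma is deterministic. It gives a condition under which an added rank-one term is close to a singular pair for many values of its strength.

**Lemma C.1.** Let $X_0\in\mathbb R^{p\times n}$, let $g\in\mathbb R^p$ and $a\in\mathbb R^n$ be unit vectors, and let $T>0$. Let $\varepsilon>0$ be smaller than a suitable absolute constant. Suppose that $X_0$ has $n_0$ singular values above $\varepsilon T$, with singular vector matrices $U,V$, and that
$$n_0\eta\le\varepsilon^2,\qquad\eta=|U^\top g|^2+|V^\top a|^2.$$
Then, for a set of $s\in[T/2,4T]$ of measure at least $T/4$, the matrix $X_0+sga^\top$ has a singular pair $(g+O(\varepsilon),a+O(\varepsilon))$. The implied constants are absolute.

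*Proof.* Define
$$\mathcal H=\begin{pmatrix}0&X_0\\X_0^\top&0\end{pmatrix},\qquad E=\begin{pmatrix}g&0\\0&a\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Let $(\theta_\alpha,\phi_\alpha)$ be orthonormal eigenpairs of $\mathcal H$, and put $\eta_\alpha=|E^\top\phi_\alpha|^2$. These weights sum to $2$. For $x\in[T,2T]$ outside the spectrum, set $\Delta(x)=x(x-\mathcal H)^{-1}E-E$. Then
$$\|\Delta(x)\|_F^2=\sum_\alpha\frac{\theta_\alpha^2\eta_\alpha}{(x-\theta_\alpha)^2}\le3\varepsilon^2+2\eta+8T^2\sum_{|\theta_\alpha|>\varepsilon T}\frac{\eta_\alpha}{(x-\theta_\alpha)^2}.$$
The last sum has $2n_0$ terms, whose weights add up to $\eta$.

If $n_0\ge1$, remove the points within $T/(16n_0)$ of these $2n_0$ eigenvalues. This removes measure at most $T/4$. Over the remaining points, the last term has integral at most $256Tn_0\eta$. By Markov's inequality, $\|\Delta(x)\|=O(\varepsilon)$ on a set $\mathcal X\subset[T,2T]$ of measure at least $T/2$. The same conclusion is immediate if $n_0=0$.

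For $x\in\mathcal X$, the real $2\times2$ matrix $JE^\top(E+\Delta(x))$ equals $J+O(\varepsilon)$. It therefore has a real eigenvalue $\mu=1+O(\varepsilon)$ with eigenvector $z=(1,1)^\top/\sqrt2+O(\varepsilon)$. Put $\psi=(E+\Delta(x))z$ and $s=x/\mu\in[T/2,4T]$. Then
$$(x-\mathcal H)\psi=xEz=sEJE^\top\psi.$$
Thus $\psi=(g,a)/\sqrt2+O(\varepsilon)$ is an eigenvector of $\mathcal H+sEJE^\top$ with eigenvalue $x>0$. Its two normalized blocks form the required singular pair.

For two points $x,x'\in\mathcal X$, the eigenvalue equations give
$$(x-x')\langle\psi,\psi'\rangle=(s-s')\,\psi^\top EJE^\top\psi'.$$
Both bilinear forms equal $1+O(\varepsilon)$, so $|s-s'|\ge|x-x'|/2$. The values of $s$ therefore fill a set of measure at least $T/4$. ∎

**Theorem C.1.** Let $\hat G\in\mathbb R^{p\times n}$ and $F\in\mathbb R^{n\times n}$ be fixed matrices with unit columns $\hat g_j$ and $f_j$. Assume that
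$$\|\hat G^\top\hat G-I\|+\|F^\top F-I\|\le\gamma\le K_1,\qquad k\le n\le K_1k.$$
Let $X=\hat G\mathcal DF^\top$ with $\mathcal D=\operatorname{diag}(b_j\xi_j)$, where the $b_j\in[1/K_1,K_1]$ are fixed and the $\xi_j$ are independent with the law in (F3). Call $i$ *matched* if $X$ has a singular pair with overlaps at least $\rho$ with $\hat g_i$ and $f_i$. Then the expected number of matched $i\le k$ is at least $c\,m_0$, where $m_0=\min(k,\sqrt k/\gamma)$. Here constants may also depend on $K_1$.

*Proof.* Choose $\varepsilon$ so that the conclusion of Lemma C.1 gives overlaps at least $\rho$. Define $T\ge1$ by $kT^{-\nu}=\delta m_0$, where $\delta<1$ is a small constant chosen below.

Call $j$ *large* if $b_j\xi_j>\varepsilon T/(2+2K_1)$. Let $n_1$ count the large indices, and let $\mathcal I$ be the set of the other indices. By (F3) and Markov's inequality,
$$\mathbb P(n_1\le C\delta m_0)\ge1/2,\tag{2}$$
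with $C$ independent of $\delta$. The terms of $X$ indexed by $\mathcal I$ sum to a matrix of norm at most $\varepsilon T/2$. Hence the number $n_0$ of singular values above $\varepsilon T$ is at most $n_1$. Let $\Lambda$ be the diagonal matrix of these values, with singular vector matrices $U,V$.

Put $P=\hat G^\top U$, $Q=F^\top V$ and $\eta_i=|U^\top\hat g_i|^2+|V^\top f_i|^2$. We claim that
$$\sum_{i\in\mathcal I}\eta_i\le32\gamma^2n_0.\tag{3}$$
For $\gamma>1/2$, this follows from $\|P\|_F^2+\|Q\|_F^2\le2(1+\gamma)n_0$. For $\gamma\le1/2$, the identity $U=\hat G\mathcal DQ\Lambda^{-1}$ gives $\|\mathcal DQ\Lambda^{-1}\|_F\le\sqrt{2n_0}$, and therefore
$$\|P-\mathcal DQ\Lambda^{-1}\|_F\le\gamma\sqrt{2n_0}.$$
Restricting to the rows in $\mathcal I$ yields $\|P_{\mathcal I}\|_F\le\frac12\|Q_{\mathcal I}\|_F+\gamma\sqrt{2n_0}$. The same holds with $P$ and $Q$ exchanged. Adding these inequalities proves (3).

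Call $i\le k$ *good* if $i\in\mathcal I$ and $n_0\eta_i\le\varepsilon^2$. Take $\delta$ small. On the event in (2), at least $k/2$ indices $i\le k$ belong to $\mathcal I$. By (3), at least $k/4$ of them satisfy
$$n_0\eta_i\le128\gamma^2n_1^2/k\le C\delta^2\le\varepsilon^2.$$
The expected number of good indices is thus at least $k/8$.

Now replace $\xi_i$ by an independent copy $\xi_i'$. The resulting matrix $X+b_i(\xi_i'-\xi_i)\hat g_if_i^\top$ has the law of $X$. If $i$ is good for $X$, then by Lemma C.1 it is matched in the new matrix whenever $\xi_i'$ falls in a certain subset of $[cT,CT]$ of measure at least $cT$. By (F3), this has probability at least $cT^{-\nu}$. Hence
$$\sum_{i\le k}\mathbb P(i\text{ is matched})\ge cT^{-\nu}\sum_{i\le k}\mathbb P(i\text{ is good})\ge c\,\delta m_0.\qquad∎$$

**Proof of Theorem 3.1.** Write all $n$ latent columns as $\xi_jg_j$, and let $\tilde G$ have columns $\tilde g_j=g_j/(\mathbb E|g_j|^2)^{1/2}$. For a unit vector $x$, the Gaussian vector $\tilde Gx$ has covariance of trace $1$ and norm at most $K^2/p$. Bernstein's inequality and a union bound over a $1/4$-net of size $9^n$ give
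$$\|\tilde G^\top\tilde G-I\|\le C\sqrt{n/p}$$
with probability at least $3/4$. The chi-square bound $\mathbb P(|\tilde g_j|^2\le t)\le(eK^2t)^{p/2}$ gives $\min_j|\tilde g_j|\ge c$ with probability at least $3/4$. On both events, $|g_j|\asymp\sqrt p$ for all $j$, and the matrix $\hat G$ of normalized columns satisfies $\|\hat G^\top\hat G-I\|\le C\sqrt{n/p}$.

Rescale $M$ so that its singular values lie in $[1,\kappa]$. Its rows then have lengths in $[1,\kappa]$. The matrix $F$ whose columns are the normalized rows satisfies $\|F^\top F-I\|\le2(\kappa^2-1)$.

Condition on the $g_j$ and apply Theorem C.1 to $\mathbf X/\sqrt p$ with $\gamma=C(\sqrt{k/p}+\kappa-1)$. Then $m_0\ge c\,m(k,p,\kappa)$. Since $\mathbf X$ has a density, its singular values are almost surely distinct. PCA therefore returns every matched pair, up to sign. ∎

**Proof of Proposition 4.1.** For the first claim, apply Theorem B.1 with $H=A^\top$ and $q=n$, and include $\mathbf ZB$ in the seed. For the second, apply the first paragraph of the preceding proof also to $M^\top$. With probability at least $1/4$, Theorem C.1 applies to $\mathbf X/\sqrt{pn}$ with $\gamma=C$. It gives $c\sqrt k\ge c\sqrt n$ matched indices on average. ∎

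**Proof of Theorem 3.2.** Put $k_*=\lceil k^{1-2/\nu}\rceil$. Let $F\in\mathbb R^{k\times k_*}$ be an orthonormal basis for the span of the first $k_*$ columns of $A$. Denote its rows by $f_i$, and put $\ell_i=|f_i|^2\le1$. The procedure samples from the column space $\mathcal V$ of $G\Xi F$.

Since $\sum_i\ell_i=k_*$, convexity gives $\sum_i\ell_i^{\nu/2}\ge k(k_*/k)^{\nu/2}\ge1$. By (F3) and independence, with probability at least $c$ some index satisfies $\xi_i^2\ell_i\ge1$. Condition on $i$ being the first such index. Every other scale is then either unconditioned or conditioned to be small, so
$$\mathbb E\sum_{l\ne i}\xi_l^2\langle f_l,f_i\rangle^2\le C\sum_l\langle f_l,f_i\rangle^2=C\ell_i.$$
The space $\mathcal V$ contains
$$G\Xi Ff_i=\xi_i\ell_ig_i+\sum_{l\ne i}\xi_l\langle f_l,f_i\rangle g_l,$$
and $\xi_i^2\ell_i^2\ge\ell_i$. With conditional probability at least $1/2$, the scales are therefore such that this vector is proportional to $g_i+tg'$, where $0\le t\le C$ and $g'$ is an independent copy of $g_i$. By symmetry, with probability $1/4$ we have both $\langle g_i,g'\rangle\ge0$ and $|g'|\le|g_i|$. The cosine with $g_i$ is then at least $1/(1+t)$. Thus, with probability at least $c$, the projection of some $g_i/|g_i|$ onto $\mathcal V$ has length at least $c$.

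The squared cosines of the $L$ random outputs with this projection are independent copies of $z^2/(z^2+\chi^2_{k_*-1})$, where $z$ is standard normal and independent of the chi-square variable. With probability at least $c$, the largest of the $L$ values $z^2$ exceeds $c\log(2L)$ and its chi-square variable is at most $2k_*$. Since $\log(2L)\le Ck_*$, we get $\mathbb E\mathcal Q\ge c\log(2L)/k_*$. ∎

## D Infinitely Many Genes

**Lemma D.1.** If $\nu>k-1$, there is a random invertible $k\times k$ matrix $A$, independent of $\Xi$, such that the law of $\Xi A$ is invariant under left multiplication by $\mathrm O(k)$. Its law gives positive mass to every neighborhood of $I$.

*Proof.* Let $\Omega$ have density proportional to $|\det\Omega|^{\nu-k}\exp(-\nu\|\Omega\|_F^2/2)$. The absolute determinant of a standard Gaussian matrix is a product of independent $\chi_1,\dots,\chi_k$ variables. The density is therefore integrable, since $\nu-k>-1$.

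Write $\Omega=\Omega_0\operatorname{diag}(t_1,\dots,t_k)$, where $\Omega_0$ has unit columns. In these polar coordinates the density factorizes as
$$|\det\Omega_0|^{\nu-k}\prod_it_i^{\nu-1}e^{-\nu t_i^2/2}.$$
Hence the $t_i^2$ are independent $\mathrm{Gamma}(\nu/2,\nu/2)$ variables, independent of $\Omega_0$. Take $\tau_i=t_i^2$ and $A=\Omega_0^{-1}$. Then $\Xi A=\Omega^{-1}$, and the law of $\Omega$ is invariant under right multiplication by $\mathrm O(k)$. The density of $\Omega_0$ is positive near $I$. ∎

**Proof of Theorem 4.1.** Suppose that $\nu>k-1$, and draw $A$ as in Lemma D.1. Multiplying $\Xi A$ on the left by an orthogonal matrix preserves its law and leaves $\Phi$, hence $W$, unchanged. So $O=\Xi AW$ has a left invariant law and is Haar distributed. The infimum over $A$ is at most the average over this prior.

If $\nu=k-1$, use the prior for $\nu'>\nu$. As $\nu'\downarrow\nu$, the law of $\Xi$ with $\nu'$ degrees of freedom converges in total variation to the law with $\nu$. The average score therefore tends to $\mathbb E\varphi(U)$.

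Now let $\nu<k-1$, and allow constants to depend on $k$. The Gram–Schmidt rule takes $W$ upper triangular with positive diagonal. The first column of $O$ is then $\Xi b/|\Xi b|$, where $b$ is the normalized first column of $A$. Choose $i$ with $b_i^2\ge1/k$. With probability at least $c\varepsilon^\nu$, we have $\xi_i\ge\sqrt k/\varepsilon$ and $\xi_l\le1$ for all $l\ne i$. On this event $1-O_{i1}^2\le\varepsilon^2$. The expected score is thus at least $c\varepsilon^\nu$ for every $A$.

For Haar $U$, a union bound over spherical caps gives $\mathbb E\varphi(U)\le C\varepsilon^{k-1}$. This is smaller for small $\varepsilon$. ∎

**Proof of Corollary 4.1.** Take $M=\operatorname{diag}(A_0,I_{n-2})$, with $A_0$ drawn from Lemma D.1 in dimension two. Then $\alpha=\mathbb P(\operatorname{cond}(M)\le\kappa)$ is positive. By left invariance, $\operatorname{diag}(\xi_1,\xi_2)A_0=U\Phi_0^{1/2}$, where $U$ is Haar distributed and independent of the positive definite matrix $\Phi_0$. The conditional law of $\mathbf X$ given $(U,\Phi_0)$ does not involve $U$. Hence $U$ is independent of $(\Phi_0,\mathbf X)$.

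Given $(\Phi_0,\mathbf X)$, the line through $a_1$ is therefore the line through $(\Phi_0^{1/2}\omega,0)$, with $\omega$ uniform on the circle. This law has no atoms and does not depend on $p$. By compactness of projective space, the largest mass that it gives to a ball of radius $\varepsilon$ tends to zero with $\varepsilon$.

By dominated convergence, we can choose $\varepsilon>0$ with the following property. For every $p$ and every estimator, the probability that one of the $k$ estimated rows spans a line within angle $\varepsilon$ of $a_1$ is at most $\alpha/2$. Consistency at every $M$ with $\operatorname{cond}(M)\le\kappa$ would make the lower limit of this probability at least $\alpha$, by Fatou's lemma. This is a contradiction. ∎
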